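# AUDITING PRINCIPAL COUNTERFACTUAL FAIRNESS: WHAT CAN DATA REFUTE WITH MANY GROUPS, AND HOW?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Principal counterfactual fairness protects individuals whose outcome would not change with their protected attribute. Its group-level version, *principal counterfactual equalized odds*, asks only that these individuals receive the same distribution of decisions. The existing test of this notion gives necessary conditions for two protected groups. This paper gives necessary and sufficient conditions for any number of groups, with binary outcomes and decisions. We also obtain a closed form for the largest share of the population on which fairness can hold, and we determine the smallest possible fairness gap up to an optimal factor of six. The proof shows that all the instrumental inequalities of this setting, known under an individual-level restriction, already follow from pairwise equalities of averages. We then determine exactly for which numbers of groups, outcomes and decisions the two notions have the same testable content. Outside these cases they separate strongly. The constant 1 in Pearl's inequality becomes a sharp constant of square-root order, and group-level fairness can hold although almost everyone must be treated unfairly. With a binary outcome and many decisions, auditing the group-level notion is NP-complete, whereas auditing the individual-level notion takes polynomial time.

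## 1 INTRODUCTION

Algorithms used in admissions, lending and hiring are audited for their treatment of protected groups. Equalized odds (Hardt et al., 2016) compares decision rates among people with the same observed outcome. Counterfactual fairness (Kusner et al., 2017) compares the decisions one person would receive under different values of the protected attribute. Using principal stratification (Frangakis and Rubin, 2002), Li et al. (2025) restrict the latter comparison to people whose outcome is the same under both values. They define an individual-level notion, *principal counterfactual fairness* (PCF), and a weaker group-level notion, *principal counterfactual equalized odds* (PCEO). Their Theorem 1 lists four inequalities, each of which refutes PCEO when all variables are binary.

However, attributes such as race, or race crossed with gender, take more than two values. Is it enough to audit the groups two at a time? It is not. Section 5 exhibits four groups that pass every pairwise test, although PCEO cannot hold on any subpopulation of positive size.

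Table 1 summarizes the closest results, which come from two lines of work. The first concerns individual-level restrictions. PCF has the testable content of the instrumental variable model, with the attribute as instrument, the outcome as treatment and the decision as response. Pearl (1995) and Bonet (2001) derived inequalities for this model. Richardson and Robins (2024) and Kédagni and Mourifié (2020) characterized it for binary treatment and response with a many-valued instrument. Song et al. (2024) and Boushehrian et al. (2026) treat larger supports. For two groups, Kwon and Roth (2024) give sharp tests and sharp bounds on the fraction of affected individuals. The second line imposes distributional or mean restrictions within principal strata (Hirano et al., 2000; Huber and Mellace, 2015), with a binary instrument.

Table 1: The closest results and the results of this paper.

| Work | Restriction | Groups | Conclusion |
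| --- | --- | --- | --- |
| Li et al. (2025), Theorem 1 | group-level | 2 | necessary conditions, binary case |
| Kwon and Roth (2024) | individual-level | 2 | sharp conditions and bounds |
| Kédagni and Mourifié (2020) | individual-level | any | sharp conditions, binary case |
| Theorem 1 here | group-level | any | sharp conditions and sharp fair share, binary case |
| Theorems 2–5 here | group-level | any | classification for all finite supports, and separations |

With two groups, a group-fair model becomes individually fair once one decision is copied onto the other. The sharpness of the four inequalities of Li et al. (2025) therefore follows from known results. With more groups, the strata of different pairs overlap and copying changes the observed distribution. Hence the individual-level results do not even show that the higher instrumental inequalities are *valid* for PCEO. To our knowledge, this question has not been addressed, and its answer depends on the supports.

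Our contributions are as follows:

- We characterize the testable implications of PCEO for any number of groups, with binary outcomes and decisions, and quantify its violation sharply (Theorem 1).
- We find all support sizes for which PCEO and PCF have the same testable implications (Theorem 2).
- We give the optimal replacement for Pearl's inequality under PCEO (Theorem 3). For binary decisions, we find the asymptotically exact share of the population that PCEO allows to be individually fair in the worst case (Theorem 4).
- We show that auditing PCEO is NP-complete in a setting where auditing PCF is tractable (Theorem 5).

## 2 PRELIMINARIES

Let $X$ be a discrete covariate. The protected attribute $A$, the outcome $Y$ and the decision $D$ take $m$, $K$ and $L$ values respectively, with $m,K,L\ge2$. We call the values of $A$ *groups*. Write $Z_a=(Y_a,D_a)$ for the potential outcome and decision under $A=a$, so that $(Y,D)=Z_A$. A value of $(Z_a)_a$ is a *profile*, and a pair $(y,d)$ is a *cell*.

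**Assumption 1** (Ignorability and positivity). $A\perp\!\!\!\perp (Z_a)_a\mid X$, and $\mathbb P(A=a\mid X)>0$ for all $a$.

We maintain this assumption, fix $X=x$, and suppress $x$. The data identify the law of each $Z_a$ as
$$p_a(y,d)=\mathbb P(Y=y,D=d\mid A=a,X=x).$$
A *coupling* of $p=(p_a)_a$ is a law $Q$ on profiles with these marginals. Every coupling is possible, since $A$ can be drawn independently of the profile given $X$. Couplings can also be chosen separately for each $x$. Thus our conditions apply to each $x$, and our sharp shares can be averaged over $X$.

The next two definitions are due to Li et al. (2025). For $L>2$ we require equality of the whole decision distribution.

**Definition 1** (PCEO). *$Q$ satisfies PCEO if, for all $a,b,y,d$,*
$$Q(Y_a=Y_b=y,\ D_a=d)=Q(Y_a=Y_b=y,\ D_b=d).$$

**Definition 2** (PCF). *A profile is fair if $Y_a=Y_b$ implies $D_a=D_b$ for all $a,b$. $Q$ satisfies PCF if it is concentrated on fair profiles.*

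PCF implies PCEO, and both definitions make sense for non-negative measures of any mass.

**Definition 3** (Compatibility and fair shares). *The data $p$ are compatible with a notion if some coupling of $p$ satisfies it. The share $s_G(p)$ is the largest mass of a non-negative measure on profiles that satisfies PCEO and whose $a$-th marginal is at most $p_a$ for every $a$. The share $s_I(p)$ is defined likewise for PCF.*

The leftover marginals have equal masses and can be coupled independently. So $s_G$ and $s_I$ are the largest sizes of a subpopulation on which the notions can hold, and a share equals one exactly when $p$ is compatible. In particular, $1-s_I$ is the sharp lower bound on the probability of an unfair profile. Clearly $s_I\le s_G\le1$. These shares are analogous to the local fraction of Elitzur et al. (1992).

For binary decisions we also measure unfairness by
$$\Delta^y_{ab}(Q)=\mathbb E_Q\big[\mathbb I(Y_a=Y_b=y)(D_a-D_b)\big],\qquad \delta(p)=\min_Q\max_{a,b,y}|\Delta^y_{ab}(Q)|,$$
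where the minimum is over couplings of $p$. The conditional effect $\tau_y$ of Li et al. (2025) is $\Delta^y_{ab}$ divided by the probability of the stratum, so it is at least as large in absolute value.

## 3 PRINCIPAL COUNTERFACTUAL EQUALIZED ODDS WITH MANY GROUPS

We begin with $Y,D\in\{0,1\}$. Define eight observable quantities,
$$u_{yd}=1-\max_a p_a(y,1-d),\qquad g_{ij}=\min_a\{p_a(0,i)+p_a(1,j)\}.$$
Let $\kappa(p)$ be the smallest of the following eleven sums, where $y,i,j\in\{0,1\}$:
$$u_{y0}+u_{y1},\tag{1}$$
$$u_{0i}+g_{1-i,0}+g_{1-i,1},\qquad u_{1j}+g_{0,1-j}+g_{1,1-j},\tag{2}$$
$$g_{00}+g_{01}+g_{10}+g_{11},\tag{3}$$
$$u_{0i}+u_{1j}+g_{1-i,1-j}.\tag{4}$$
Requiring (1), (2) and (3) to be at least one gives the inequalities of Pearl, of Bonet, and of Kédagni and Mourifié, respectively. The key new step is that pairwise averages control all of them.

**Lemma 1.** *Let $K=L=2$. Every coupling $Q$ of $p$ satisfies*
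$$\kappa(p)\ge 1-6\max_{a,b,y}|\Delta^y_{ab}(Q)|.$$

**Theorem 1.** *Let $K=L=2$, and let $m$ be arbitrary.*

*(i) The data are compatible with PCEO if and only if the seven sums in (1)–(3) are all at least one. In that case they are also compatible with PCF.*

*(ii) The fair shares are $s_G(p)=s_I(p)=s$, where $s=\min\{1,\kappa(p)\}$.*

*(iii) The smallest possible gap satisfies $(1-s)/6\le\delta(p)\le1-s$. For $m\ge4$, neither constant can be improved.*

After rearrangement, Theorem 1 of Li et al. (2025) says that PCEO fails when $m=2$ and a sum in (1) is below one. It is therefore a special case of the necessity in (i). Since each sum involves at most four groups, we also obtain the following.

**Corollary 1.** *For $K=L=2$, the data are compatible with PCEO if and only if every set of at most four groups is. Sets of three groups do not suffice (Section 5).*

Theorem 1 might suggest that the two notions always have the same testable content. The next theorem determines when they do.

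**Theorem 2.** *Compatibility with PCEO and compatibility with PCF are equivalent for all data with support sizes $(m,K,L)$ if and only if*
$$m=2,\qquad\text{or}\qquad (m,L)=(3,2),\qquad\text{or}\qquad (K,L)=(2,2).$$

In every other case, a sharp test of the instrumental variable model rejects some algorithms that satisfy PCEO exactly. This can happen even with Pearl's inequality $\sum_d\max_a p_a(y,d)\le1$. Its correct group-level form is as follows.

**Theorem 3.** *Let $k=\min\{m,L\}$. If $p$ is compatible with PCEO, then for every outcome $y$,*
$$\sum_d\max_a p_a(y,d)\le C_k:=\max_{j\in\{1,\dots,k\}}\frac{jk}{k+j(j-1)}.$$
*Equality is attained for every $(m,K,L)$. Here $C_2=1$, $C_3=6/5$, and $C_k\sim\sqrt k/2$ as $k\to\infty$.*

## 4 IMPLEMENTING THE AUDIT

### 4.1 EVALUATION AND ESTIMATION

For $K=L=2$, a direct extension of the program of Li et al. (2025) has $4^m$ variables. Theorem 1 replaces it with $O(m)$ operations.

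Suppose the sample is i.i.d. Condition on the group sizes at $X=x$, and let $n$ be the smallest. The quantities $u$ and $g$ are minima of $8m$ probabilities in total, and each sum has at most four terms. By Hoeffding's inequality and a union bound, the plug-in estimate satisfies
$$|\hat s-s|\le e_n:=4\sqrt{\log(16m/\alpha)/(2n)}$$
with probability at least $1-\alpha$. Rejecting when $\hat s+e_n<1$ is therefore a level-$\alpha$ test of PCEO. At this $x$, it is consistent against every incompatible distribution.

### 4.2 POST-PROCESSING APPROACH

Still with $K=L=2$, Li et al. (2025) repair an algorithm by forcing decision $d$ in group $a$ with probability $\epsilon_{ad}\ge0$, where $\epsilon_{a0}+\epsilon_{a1}\le1$. This produces
$$p^\epsilon_a(y,d)=(1-\epsilon_{a,1-d})\,p_a(y,d)+\epsilon_{ad}\,p_a(y,1-d).$$
By Theorem 1 and the flow description of $\kappa$ in its proof, $p^\epsilon$ is compatible with PCEO exactly when some probability vector $\pi$ on $\{0,1\}^2$ satisfies
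$$\pi(i,j)\le p^\epsilon_a(0,i)+p^\epsilon_a(1,j),\qquad \sum_{r:\,r_y=d}\pi(r)\le1-p^\epsilon_a(y,1-d)$$
for all $a,i,j,y,d$. Minimizing any linear cost of $\epsilon$ is thus a linear program in $2m+4$ variables. The feasible repairs are the same for PCF, so adopting the weaker notion saves no decision changes. A repair restores compatibility. It does not certify fairness of the true coupling, which is unidentified.

### 4.3 THEORETICAL ANALYSIS

We now show how far the notions can separate beyond the binary case. With many outcome values, exact group-level fairness may leave only a vanishing share of individuals who can be treated fairly.

**Theorem 4.** *Let $L=2$ and $m\ge4$. Let $\sigma_m$ be the infimum of $s_I(p)$ over all $K$ and all $p$ compatible with PCEO. Then*
$$\frac4{m+4}\le\sigma_m\le\frac{m}{\lfloor m^2/4\rfloor+1},$$
*so $m\sigma_m\to4$. The upper bound holds already with $K=m-1$.*

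With many decision values, the weaker notion is the harder one to audit.

**Theorem 5.** *Let $K=2$, with $m$, $L$ and the rational table $p$ given as input. Deciding compatibility with PCEO is NP-complete, whereas compatibility with PCF can be decided in polynomial time.*

Unless $\mathrm P=\mathrm{NP}$, Theorem 1 therefore has no efficiently checkable extension to arbitrary decision sets.

## 5 NUMERICAL INVESTIGATION

We give an exact calculation rather than a simulation. Take four groups $r=(r_0,r_1)\in\{0,1\}^2$, and for $0\le t\le1/4$ set
$$p_r(y,r_y)=t/2,\qquad p_r(y,1-r_y)=(1-t)/2\qquad(y=0,1).$$
Then $u_{yd}=(1+t)/2$ and $g_{ij}=t$, so $s=4t$.

At $t=0$, give outcome 0 to a uniformly random pair of groups and outcome 1 to the other pair. The decisions are then forced. Two distinct groups share a given outcome with probability $1/6$, so every gap is at most $1/6$. Mixing this coupling, with weight $1-4t$, and a fair coupling for $t=1/4$ shows that $\delta\le(1-4t)/6$. Lemma 1 gives equality.

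Table 2: Exact values for the four-group example. A sum below one refutes PCEO.

| $t$ | Sum (1) | Sum (2) | Sum (3) | Fair share $s$ | Gap $\delta$ |
| --- | --- | --- | --- | --- | --- |
| 0 | 1 | 0.5 | 0 | 0 | 1/6 |
| 0.1 | 1.1 | 0.75 | 0.4 | 0.4 | 1/10 |
| 0.2 | 1.2 | 1 | 0.8 | 0.8 | 1/30 |
| 0.25 | 1.25 | 1.125 | 1 | 1 | 0 |

The two-group test passes on every pair in every row. At $t=0.2$, deleting group $r$ raises $g_r$ to $1/2$ and sum (3) to $1.1$, and it lowers no sum. So every three groups are compatible with PCEO, while the four together are not.

## 6 CONCLUSION

For binary outcomes and decisions, seven inequalities exhaust what data can refute about PCEO, whatever the number of groups. We also identified all support sizes for which PCEO and PCF have the same testable content, and quantified how they separate elsewhere. The results rely on ignorability and concern compatibility with fairness. One question remains open: for fixed $(K,L)\ne(2,2)$, does it suffice to check a bounded number of groups at a time?

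## A PROOFS

**Proof of Lemma 1.** Put $\bar\Delta=\max_{a,b,y}|\Delta^y_{ab}(Q)|$ and fix a sum in (1)–(3). To each of its terms $v$, attach a group $a(v)$ attaining the extremum in its definition, and a set of *target* cells:

- the term $u_{yd}$ has target $(y,1-d)$;
- the term $g_{ij}$ has targets $(0,1-i)$ and $(1,1-j)$.

Let $n_v$ indicate that $Z_{a(v)}$ is not a target of $v$. The value of the term is then $\mathbb En_v$. Call $Y_{a(v)}$ the outcome of $v$.

A *link at $y$* joins a term $v$ having target $(y,1)$ to a term $w$ having target $(y,0)$. It is *active* if both terms have outcome $y$. On an active link, $1-n_v-n_w=D_{a(v)}-D_{a(w)}$. Hence
$$\mathbb E[\mathbb I(\text{active})(1-n_v-n_w)]=\Delta^y_{a(v)a(w)}(Q).\tag{5}$$
This also holds if $a(v)=a(w)$.

Give the links non-negative weights $\lambda$ with total $\Lambda$. Let $W$ be the total weight of the active links, and $W_v$ the weight of those meeting $v$. Let $F$ count the terms that have no target at their own outcome. Such terms have $n_v=1$ and $W_v=0$. For every profile,
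$$\sum_vn_v+\sum_{\text{active}}\lambda\,(1-n_v-n_w)=W+\sum_vn_v(1-W_v)\ \ge\ W+F-\sum_v(W_v-1)_+=:\Phi.$$
If $\Phi\ge1$ for every assignment of outcomes to the terms, then taking expectations and using (5) shows that the sum is at least $1-\Lambda\bar\Delta$. We now choose such weights.

*Sum (1).* Give the single link weight 1. Either it is active or $F\ge1$. So $\Phi\ge1$, with $\Lambda=1$.

*Sum (2).* By symmetry take the terms $c=u_{0i}$, $v=g_{1-i,0}$ and $w=g_{1-i,1}$. The links are $cv$ and $cw$ at 0, and $vw$ at 1. Give each weight 1, so $\Lambda=3$.

- If $c$ has outcome 1, then $F=1$ and no term meets more than one active link.
- If all three have outcome 0, then $W=W_c=2$ and $W_v=W_w=1$.
- Otherwise exactly one link is active.

In each case $\Phi\ge1$.

*Sum (3).* View the terms $g_r$ as the corners $r=(r_0,r_1)$ of a square. Corners $r,r'$ are linked at $y$ exactly when $r_y\ne r'_y$. Each side carries one link, to which we give weight 1. Each diagonal carries two links, to which we give weight $1/2$ each. Thus $\Lambda=6$. There are four cases.

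- All four outcomes agree. Two sides and both diagonals are active. Then $W=3$ and every $W_v=3/2$, so $\Phi=1$.
- Exactly three outcomes equal $y$. One of these corners differs in coordinate $y$ from the other two, and is joined to them by a side and a diagonal. Then $W=3/2$ and the nonzero $W_v$ are $3/2,1,1/2$, so $\Phi=1$.
- The outcomes split the square into its two diagonals. Each diagonal has one active link. Then $W=1$ and every $W_v=1/2$, so $\Phi=1$.
- The outcomes split the square into two parallel sides. Both sides are linked at the same $y$, and exactly one has outcome $y$. So $\Phi=1$.

*Sum (4).* Since $p_a(0,1-i)+p_a(1,1-j)=1-p_a(0,i)-p_a(1,j)$, we have $g_{1-i,1-j}\ge u_{0,1-i}+u_{1,1-j}-1$. Therefore
$$u_{0i}+u_{1j}+g_{1-i,1-j}\ge(u_{00}+u_{01})+(u_{10}+u_{11})-1,\tag{6}$$
which is at least $1-2\bar\Delta$. $\square$

**Proof of Theorem 1.** We first prove (ii).

*Upper bound.* Let a measure of mass $\rho>0$ be admissible for $s_G$, and let $p'$ be its marginals divided by $\rho$. Lemma 1 gives $\kappa(p')\ge1$. Each $u_{yd}$ and $g_{ij}$ is the minimum over $a$ of the $p_a$-probability of a fixed set of cells. Since $p\ge\rho p'$, we get $\kappa(p)\ge\rho\,\kappa(p')\ge\rho$. Hence $s_G\le s$.

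*Lower bound.* We adapt the response-type construction of Richardson and Robins (2024) and Song et al. (2024) to subpopulations. Assume $s>0$.

Build a network with arcs from a source to row $i$, of capacity $u_{0i}$; from row $i$ to column $j$, of capacity $g_{ij}$; and from column $j$ to a sink, of capacity $u_{1j}$. Its cuts have capacities
$$\sum_{i\in I}u_{0i}+\sum_{j\in J}u_{1j}+\sum_{i\notin I,\,j\notin J}g_{ij},\qquad I,J\subseteq\{0,1\}.$$
These include all of (1)–(4), and each remaining one is at least a sum in (1). By the max-flow min-cut theorem, the maximum flow is $\kappa(p)$. Scaling it gives a measure $\pi$ of mass $s$ on types $r\in\{0,1\}^2$, with $\pi(r)\le g_r$ and $\pi\{r:r_y=d\}\le u_{yd}$.

Join type $r$ to the cells $(0,r_0)$ and $(1,r_1)$, and fix $a$. By the supply–demand theorem (Gale, 1957), $\pi$ can be shipped along these edges within the capacities $p_a$ if $\pi(T)\le p_a(N(T))$ for every set $T$ of types, where $N(T)$ is its neighborhood. For a single type, this follows from $\pi(r)\le g_r$. For a side $T=\{r:r_y=d\}$, the neighborhood omits only $(y,1-d)$, so it follows from $\pi(T)\le u_{yd}$. Any other nonempty $T$ contains a diagonal, and then $N(T)$ contains every cell.

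Draw $R\sim\pi/s$. Given $R$, draw the $Z_a$ independently according to their shipments. Then $D_a=R_{Y_a}$ for all $a$, so the profile is fair. Multiplied by $s$, its law has marginals at most $p$. Thus $s\le s_I\le s_G$, which proves (ii).

Part (i) follows from (ii) and (6). In (iii), the lower bound is Lemma 1. For the upper bound, take a coupling with unfair profiles of probability $1-s$. Only those profiles contribute to $\Delta^y_{ab}$.

Section 5 attains the lower bound. Two groups concentrated on $(0,0)$ and $(0,1)$ have $s=0$ and $\delta=1$, which attains the upper bound. Adding copies of a group changes neither $s$ nor $\delta$. $\square$

**Proof of Theorem 2.** The case $K=L=2$ is Theorem 1. If $m=2$, replace $D_2$ by $D_1$ whenever $Y_1=Y_2$. PCEO ensures that the law of $Z_2$ is unchanged.

Let $m=3$ and $L=2$, and let $Q$ satisfy PCEO. Fix $y$, and put $S=\{a:Y_a=y\}$,
$$t_a=Q(S=\{1,2,3\},D_a=1),\qquad v_{ab}=Q(S=\{a,b\},D_a=1).$$
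PCEO says that $t_a+v_{ab}=t_b+v_{ba}$. For this $y$, label the groups so that $t_1\le t_2\le t_3$. With $\beta=t_3-t_2$, define
$$f_{123}=t_1+\beta,\quad f_{12}=v_{12},\quad f_{23}=v_{32},\quad f_{13}=v_{13}-\beta,\quad f_a=Q(S=\{a\},D_a=1).$$
We have $t_1\le f_{123}\le t_3$, and $f_{13}=v_{31}+t_2-t_1$ lies in $[v_{31},v_{13}]$. So $0\le f_T\le Q(S=T)$ for every nonempty $T$. The PCEO identities give
$$\begin{aligned}f_{123}+f_{12}+f_{13}&=t_1+v_{12}+v_{13},\\ f_{123}+f_{12}+f_{23}&=t_2+v_{21}+v_{23},\\ f_{123}+f_{13}+f_{23}&=t_3+v_{31}+v_{32}.\end{aligned}$$
Hence $\sum_{T\ni a}f_T=p_a(y,1)$. Keep the outcomes. On $\{S=T\}$, give all groups in $T$ a common decision, equal to 1 with probability $f_T/Q(S=T)$. Doing so for each $y$ yields a PCF coupling of $p$.

In all remaining cases, either $m,L\ge3$, or $L=2$, $m\ge4$ and $K\ge3$. We use Theorems 3 and 4, whose proofs do not depend on this theorem.

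In the first case, Theorem 3 gives data compatible with PCEO for which $\sum_d\max_ap_a(y,d)=C_k\ge2k/(k+2)>1$. Under PCF, the events $\{Z_{a(d)}=(y,d)\}$ are almost surely disjoint for any choice of groups $a(d)$, so this sum is at most one.

In the second case, the construction in Theorem 4 with four groups and three outcomes gives data compatible with PCEO and with $s_I\le4/5$. Adding copies of a group and unused outcome values preserves both properties. $\square$

**Proof of Theorem 3.** Choose a maximizing group $a(d)$ for each $d$, and a set of $k$ groups containing all of them. Sums over groups below run over this set. The sets $B_a=\{d:a(d)=a\}$ are disjoint and cover the decisions. Define
$$M=\sum_a\mathbb I(Y_a=y),\qquad N=\sum_a\mathbb I(Y_a=y,D_a\in B_a).$$
Then $N\le M\le k$ and $\mathbb EN=\sum_d\max_ap_a(y,d)$. By PCEO,
$$\mathbb E[NM]=\sum_{a,b}Q(Y_a=Y_b=y,D_b\in B_a)\le\sum_{a,b}Q(Y_b=y,D_b\in B_a)=\mathbb EM.$$
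Set $h(0)=-k$, and $h(j)=j(j-1)$ for $j\ge1$. Then $h(N)\le(N-1)M$, so $\mathbb Eh(N)\le0$. The definition of $C_k$ gives $N\le C_k\{1+h(N)/k\}$. Taking expectations proves the bound.

For equality, use groups and decisions $1,\dots,k$. Let $j$ attain $C_k$, and put $q=k/\{k+j(j-1)\}$.

- With probability $q$, choose $j$ groups uniformly. Each chosen group $a$ gets $(y,a)$. The others get one fixed cell with a different outcome.
- With probability $1-q$, every group $a$ gets outcome $y$ and a uniformly random decision other than $a$.

We check Definition 1 at $y$ for $a\ne b$. For $d\notin\{a,b\}$, both sides equal $(1-q)/(k-1)$. For $d=a$, they are $qj(j-1)/\{k(k-1)\}$ and $(1-q)/(k-1)$, which agree. The case $d=b$ is symmetric. At the other outcome, decisions are constant. Finally, $\sum_ap_a(y,a)=qj=C_k$. Copies of a group and unused values extend this to $(m,K,L)$.

The asymptotic formula follows by minimizing $k/j+j-1$, with $j$ near $\sqrt k$. $\square$

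**Proof of Theorem 4.** *Lower bound.* By linear programming duality, $s_I(p)$ is the minimum of $\sum_{a,z}c_a(z)p_a(z)$ over costs $c\ge0$ such that $\sum_ac_a(z_a)\ge1$ on every fair profile. Fix such costs and a PCEO coupling $Q$. Put $B=\sum_ac_a(Z_a)$, so that the objective is $\mathbb EB$.

Let $U_y=\{a:c_a(y,0)\ge c_a(y,1)\}$, let $V_y$ be its complement, and put $\gamma_{ay}=|c_a(y,0)-c_a(y,1)|$. Resetting all decisions at outcome $y$ to 0, or to 1, raises the cost by at most
$$\xi_y=\sum_{a\in U_y}\gamma_{ay}\mathbb I\{Z_a=(y,1)\},\qquad\text{or}\qquad\zeta_y=\sum_{b\in V_y}\gamma_{by}\mathbb I\{Z_b=(y,0)\},$$
respectively. One reset at every outcome makes the profile fair. Thus $1\le B+\sum_y\min(\xi_y,\zeta_y)$.

On non-negative numbers, the minimum is subadditive in each argument. So
$$\mathbb E\min(\xi_y,\zeta_y)\le\sum_{a\in U_y,\,b\in V_y}\min(\gamma_{ay},\gamma_{by})\,Q\{Z_a=(y,1),Z_b=(y,0)\}.$$
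By PCEO and $L=2$, the last probability equals $Q\{Z_a=(y,0),Z_b=(y,1)\}$. Each summand is therefore at most both $c_a(y,0)p_a(y,0)$ and $c_b(y,1)p_b(y,1)$. Average these two bounds with weights $|U_y|/m$ and $|V_y|/m$, and sum over $a,b$:
$$\mathbb E\min(\xi_y,\zeta_y)\le\frac{|U_y||V_y|}{m}\sum_{a,d}c_a(y,d)p_a(y,d).$$
Since $|U_y||V_y|\le m^2/4$, summing over $y$ gives $1\le(1+m/4)\,\mathbb EB$.

*Upper bound.* Let $n_0=\lfloor m/2\rfloor$ and $n_1=\lceil m/2\rceil$. Side $t\in\{0,1\}$ consists of the groups $(t,1),\dots,(t,n_t)$. The $m-1$ outcomes are $\star$ and $y_{t,i}$ for $1\le i<n_t$. For each pair $(i_0,i_1)$ with $1\le i_t\le n_t$, form the profile
$$Z_{(t,i)}=\begin{cases}(y_{t,i},1),&i<i_t,\\ (\star,t),&i=i_t,\\ (y_{t,i-1},0),&i>i_t.\end{cases}$$
Add one exceptional profile, with $Z_{(t,i)}=(\star,1-t)$ for all groups. Let $Q$ be uniform on these $n_0n_1+1$ profiles, and let $p$ be its marginals.

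Two groups on the same side share an outcome only in the exceptional profile, where their decisions agree. Two groups on opposite sides share an outcome in exactly two profiles. In both it is $\star$, and their decisions are interchanged between the two. Hence $Q$ satisfies PCEO.

Now take any fair profile in which every group's cell has positive probability under $p$. Suppose no group on side $t$ has outcome $\star$. Then $(t,1)$ has cell $(y_{t,1},1)$. Fairness successively forces $(t,i)$ into $(y_{t,i},1)$ for all $i<n_t$, which leaves no cell for $(t,n_t)$.

So each side has a group with outcome $\star$. These groups have the same decision, so one of them is in its exceptional cell. Each of the $m$ exceptional cells has probability $1/(n_0n_1+1)$. Therefore $s_I\le m/(n_0n_1+1)$, and $n_0n_1=\lfloor m^2/4\rfloor$. $\square$

**Proof of Theorem 5.** The claim for PCF follows from the standard use of response types (Balke and Pearl, 1997). A profile is fair exactly when some pair of decisions $r=(r_0,r_1)$ has $D_a=r_{Y_a}$ for all $a$. As in the proof of Theorem 1, compatibility is thus equivalent to the existence of non-negative $\pi(r)$ and $\phi_a(r,y)$ with
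$$\phi_a(r,0)+\phi_a(r,1)=\pi(r),\qquad \sum_{r:\,r_y=d}\phi_a(r,y)=p_a(y,d).$$
This is a linear program with $O(mL^2)$ variables and constraints.

PCEO couplings are the non-negative solutions of $O(m^2L)$ linear equations with coefficients in $\{0,\pm1\}$. A basic feasible solution has polynomial support and bit length, so the problem is in NP.

For hardness we reduce from 3-colorability, which is NP-complete (Garey et al., 1976).

*Construction.* Let $G$ have $n$ vertices. We use the classical product graph $H$ on $V(G)\times\mathbb Z_3$ (see Chvátal, 1973). In it, $(v,c)$ and $(v',c')$ are adjacent if $v=v'$ and $c\ne c'$, or if $vv'\in E(G)$ and $c=c'$. An independent set of size at least $n$ in $H$ gives a proper 3-coloring of $G$. Conversely, a proper coloring $\chi$ partitions $H$ into three independent *classes* $I_t=\{(v,\chi(v)+t):v\in V(G)\}$, $t\in\mathbb Z_3$. Call two distinct nonadjacent vertices of $H$ *partners*. Put
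$$h=3n,\qquad N=nh^2,\qquad\theta=\frac n{3n+2},\qquad\eta=\frac\theta{N^2}.$$

For each vertex $u$ of $H$, create a block $B_u$ of $N$ groups. The decisions are the names of the groups and one extra symbol $\circ$. For $a\in B_u$, set
$$p_a(1,a)=\theta/N,\qquad p_a(1,\circ)=\eta\cdot\#\{\text{partners of }u\},$$
and set $p_a(1,b)=\eta$ whenever $b\in B_w$ for a partner $w$ of $u$. These masses total at most $\theta(1+2h)/N<1$. Put the remainder on $(0,\circ)$. The table has polynomial size.

*Compatibility implies colorability.* Take a PCEO coupling. If distinct groups $a,b$ lie in the same block or in adjacent blocks, then $p_b(1,a)=0$. PCEO then gives $Q(Y_a=Y_b=1,D_a=a)=0$. So, almost surely, the groups with $Z_a=(1,a)$ lie in distinct blocks whose vertices form an independent set of $H$. Their expected number is
$$h\theta=\frac{3n^2}{3n+2}>n-1.$$
Hence $H$ has an independent set of size at least $n$.

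*Colorability implies compatibility.* We mix the following patterns. Any group not mentioned gets $(0,\circ)$.

1. For each class $I_t$, with mass $\theta$: choose one group uniformly and independently from each block of the class, and give each chosen $a$ the cell $(1,a)$.
2. For each ordered pair of partners $(u,w)$ in the same class and each $a\in B_u$, with mass $\eta$: give $a$ the cell $(1,\circ)$, and give every group in $B_w$ the cell $(1,a)$.
3. For each ordered pair of partners $(u,w)$ in different classes and each $a\in B_u$, use two patterns of mass $\eta$ each. In one, $a$ gets $(1,\circ)$. In the other, every group in $B_w$ gets $(1,a)$.

The total mass is at most $3\theta+2h^2N\eta=\theta(3+2/n)=1$. Put the rest on the profile in which every group gets $(0,\circ)$. By construction, the marginals are $p$.

It remains to check Definition 1 for $a\ne b$. At outcome 0, decisions are constant. At outcome 1 there are three cases.

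- Let $d$ be a group other than $a,b$. In any pattern where $a$ gets $(1,d)$, every group other than $d$ with outcome 1 also gets $(1,d)$. The same holds with $b$ in place of $a$, so the two events coincide.
- Let $d=a$. Only pattern 1 contributes to the left side, and only pattern 2 to the right. If $a,b$ lie in distinct blocks of one class, the two sides are $\theta/N^2$ and $\eta$, which agree. Otherwise both vanish. The case $d=b$ is symmetric.
- The case $d=\circ$ follows by subtracting the other cases from $Q(Y_a=Y_b=1)$.

Thus $p$ is compatible with PCEO exactly when $G$ is 3-colorable. $\square$
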